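# A central limit theorem for multidimensional scaling mean shapes without an eigenvalue gap

Claude

*Autonomous unpublished manuscript*

SUMMARY

The multidimensional scaling mean of a sample of $n$ reflection shapes of $k$ labelled points in $\mathbb R^m$ is known to be asymptotically Gaussian when the $m$th and $(m+1)$th eigenvalues of the expected inner product matrix differ. We obtain a limit theorem without this condition. For independent sampling from any fixed distribution of configurations of rank $m$, we find the joint limit law of the population mean nearest to the sample mean and the rescaled difference between the two. Neither mean need be unique, and the covariance may be arbitrarily degenerate. For $m\geqslant2$ the error in bounded Lipschitz distance is at most of order $n^{-1/\{2m(m-1)\}}$, up to a logarithmic factor. The constant depends on the distribution, but the exponent depends only on $m$. For planar shapes the resulting exponent $1/4$ is best possible, and for every $m\geqslant3$ the exponent is within a factor of four of the best possible.

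*Some key words:* Berry–Esseen bound; Central limit theorem; Discriminant; Non-unique mean; Reflection shape; Repeated eigenvalue.

## 1. Introduction

The reflection shape of a configuration of $k$ labelled points in $\mathbb R^m$ can be represented by the matrix $X^\top X$, where $X$ is its $m\times(k-1)$ pre-shape. Developing a suggestion of Kent (1994), Dryden et al. (2008) defined the mean $\phi$-shape by retaining the $m$ leading terms in the spectral decomposition of $\Xi=E(X^\top X)$ and rescaling to unit trace. Their Theorem 1 is a central limit theorem for the sample mean $\phi$-shape. It requires the ordered eigenvalues of $\Xi$ to satisfy $\delta_m>\delta_{m+1}$. This condition can fail through symmetry, as it does for the uniform distribution when $k>m+1$. The population means then form a Grassmann manifold, and the sample mean is no longer a continuous function of the sample average near $\Xi$.

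A gap is also assumed in most related work. The limit theory for extrinsic means (Bhattacharya & Patrangenaru, 2005; Bhattacharya, 2008; Bandulasiri et al., 2009) concerns distributions with a unique mean. The quantitative approximations for spectral projections of Koltchinskii & Lounici (2017), Naumov et al. (2019) and Jirak & Wahl (2024) allow high dimensions, but concern groups of eigenvalues separated from the rest of the spectrum. For non-unique means, consistency goes back to Ziezold (1977). Eltzner (2020) develops asymptotic theory when there are finitely many means, and inference for Fréchet mean sets is also studied by Miyazaki (2026).

The closest results concern sample eigenvectors at tied or nearly tied eigenvalues; see Anderson (1963), Paindaveine et al. (2020) and Dinh et al. (2026, §3.2). There the tie is broken by the first-order Gaussian perturbation, and when that happens our limit law has the form which this work suggests. For a general shape distribution, however, the limiting Gaussian matrix may be degenerate, and a tie may be broken only at a high order of perturbation, or not at all. We know of no earlier limit theorem, with or without a rate, that covers all these cases.

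In this paper we prove such a theorem. It reduces to that of Dryden et al. (2008) when there is a gap. It also comes with a polynomial rate whose exponent does not depend on the number of landmarks, the multiplicity of the tie or the order at which the tie is broken. The reason is that each observation $X^\top X$ has rank at most $m$, so that, in coordinates provided by the support of the distribution, the characteristic polynomial has degree at most $m$ in each variable. The limit is described in §2, the underlying perturbation bound is proved in §3 and the limit theorem follows in §4. In §5 we construct distributions which show that the exponent is exact for $m=2$ and of the right order in $m$.

## 2. The set of mean ϕ-shapes

Let $k>m\geqslant1$ and write $\|A\|=\{\mathrm{tr}(A^\top A)\}^{1/2}$. Let $X$ be a random element of the pre-shape sphere $\mathcal S_m^k$ of $m\times(k-1)$ matrices of unit norm. Put $\Xi=E(X^\top X)$, with eigenvalues $\delta_1\geqslant\ldots\geqslant\delta_{k-1}$, and set $\delta_k=0$ and $\sigma=\delta_1+\ldots+\delta_m$.

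We assume throughout that $\delta_m>0$, which holds if $X$ has rank $m$ with positive probability. Nothing is lost by this: if $\delta_m=0$, every sample average has rank less than $m$ and is its own mean $\phi$-shape, so the ordinary central limit theorem applies. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on the distribution of $X$ and may change from line to line.

For a symmetric $(k-1)\times(k-1)$ matrix $A$, let $\lambda_j(A)$ be its $j$th largest eigenvalue and $\Pi_j(A)$ the orthogonal projection on to the whole eigenspace of $\lambda_j(A)$. The set of ordered eigenbases of $A$ is
$$\mathcal U(A)=\{U=(u_1,\ldots,u_{k-1})\in\mathcal O(k-1)\mid \Pi_j(A)u_j=u_j\text{ for all }j\}.$$
For nonzero positive semidefinite $A$, we regard $\phi(A)$ as the compact set
$$\phi(A)=\left\{\frac{\sum_{i=1}^m\lambda_i(A)u_iu_i^\top}{\sum_{i=1}^m\lambda_i(A)}\ \middle|\ U\in\mathcal U(A)\right\}.$$
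Thus the mean $\phi$-shapes of $X$ are the matrices $M(U)=\sigma^{-1}\sum_{i=1}^m\delta_iu_iu_i^\top$ with $U\in\mathcal U(\Xi)$.

For symmetric $H$, write $h^u_{ij}=u_i^\top Hu_j$ and define
$$Z(U,H)=\frac1\sigma\left\{U\tilde H^uU^\top-\Big(\sum_{i=1}^mh^u_{ii}\Big)M(U)\right\},\tag{1}$$
where $\tilde H^u$ is symmetric and, for $i\leqslant j$,
$$\tilde h^u_{ij}=\begin{cases}h^u_{ij}&j\leqslant m\\[2pt] \dfrac{\delta_i}{\delta_i-\delta_j}h^u_{ij}&i\leqslant m<j,\ \delta_i>\delta_j\\[6pt] 0&\text{otherwise.}\end{cases}$$
This is the expression (13)–(14) of Dryden et al. (2008), with zero in place of the entries that are undefined at a tie.

At a tie the choice of $U$ matters, and it is made by the perturbation. By Rellich's theorem (Kato, 1995, Ch. II, §6), the eigenvalues and eigenprojections of $\Xi+tH$ can be chosen analytic in real $t$. Their order and multiplicities are therefore constant for small $t>0$, and
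$$\Pi_j^0(H)=\lim_{t\downarrow0}\Pi_j(\Xi+tH)$$
exists for every $H$. Note that $\Pi_j^0(aH+b\,\Xi)=\Pi_j^0(H)$ for $a>0$. Let $\mathcal U^0(H)$ be the set of orthogonal $U$ with $\Pi^0_j(H)u_j=u_j$ for all $j$. It is a nonempty compact subset of $\mathcal U(\Xi)$.

DEFINITION 1. *For symmetric $H$, let*
$$\mathcal K(H)=\{(M(U),Z(U,H))\mid U\in\mathcal U^0(H)\}.$$
*If $t>0$ and $\Xi+tH$ is nonzero and positive semidefinite, let*
$$\mathcal K_t(H)=\{(M,t^{-1}(P-M))\mid P\in\phi(\Xi+tH),\ M\text{ is a nearest point to }P\text{ in }\phi(\Xi)\}.$$

*Remark* 1. If $\delta_m>\delta_{m+1}$, neither $M(U)$ nor $Z(U,H)$ depends on $U\in\mathcal U(\Xi)$, and $\mathcal K(H)$ is a single point. It is also a single point if the compression of $H$ to the eigenspace of $\delta_m$ has distinct eigenvalues. One then takes the ordered eigenvectors of that compression as the basis of this eigenspace. We use sets in order to cover ties that persist in the sample.

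Write $\rho$ for the Hausdorff distance between compact sets, which for single points is the Euclidean distance. The maps above have semialgebraic graphs and are Borel measurable. The following lemma reduces the comparison of $\mathcal K_t$ and $\mathcal K$ to a comparison of eigenprojections.

LEMMA 1. *Suppose that $\Xi+tH'$ is positive semidefinite, $0<t\leqslant 1$ and $t\|H'\|\leqslant c$. Put $\eta=\max_j\|\Pi_j(\Xi+tH')-\Pi_j^0(H)\|$. Then*
$$\rho\{\mathcal K_t(H'),\mathcal K(H)\}\leqslant C\left\{(1+\|H\|)\eta+\|H'-H\|+t(1+\|H'\|)^2\right\}.$$
*If $\delta_m>\delta_{m+1}$, the term containing $\eta$ may be omitted.*

*Proof.* Put $S=tH'$, $A=\Xi+S$ and $\epsilon=\|S\|$. Let $V\in\mathcal U(A)$ and let $P$ be the corresponding element of $\phi(A)$. Partition matrices into blocks according to the distinct eigenvalues of $\Xi$. By polar decomposition we may choose $U\in\mathcal U(\Xi)$ so that the diagonal blocks of $W=U^\top V$ are symmetric and positive semidefinite. The eigenvector equations are
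$$(\delta_j-\delta_i)w_{ij}=\sum_l s^u_{il}w_{lj}-\{\lambda_j(A)-\delta_j\}w_{ij}.$$
Since $|\lambda_j(A)-\delta_j|\leqslant\epsilon$, the off-diagonal blocks of $W$ are $O(\epsilon)$. By orthogonality, the diagonal blocks are then $I+O(\epsilon^2)$. Substituting back gives $w_{ji}=s^u_{ij}/(\delta_i-\delta_j)+O(\epsilon^2)$ when $\delta_i\ne\delta_j$.

Let $Q$ be the projection on to the first $m$ columns of $V$. In the basis $U$ we have $Q=\mathrm{diag}(I_m,0)+Q_1+O(\epsilon^2)$. Here $Q_1$ is symmetric, and its only nonzero entries on or above the diagonal are $s^u_{ij}/(\delta_i-\delta_j)$ for $i\leqslant m<j$ and $\delta_i>\delta_j$. Expanding $P=QAQ/\mathrm{tr}(QAQ)$, we obtain
$$P=M(U)+Z(U,S)+O(\epsilon^2).$$

The set $\phi(\Xi)$ is an orbit of a compact group, and hence a compact smooth submanifold. In the basis $U$, its tangent vectors at $M(U)$ are supported on the entries with $i\leqslant m<j$ and $\delta_i=\delta_j$, and their transposes. Thus $Z(U,S)$ is normal to it. If $M$ is a nearest point to $P$, then
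$$\|M-M(U)\|^2\leqslant2\,\mathrm{tr}[\{P-M(U)\}\{M-M(U)\}]\leqslant C\epsilon\|M-M(U)\|^2+C\epsilon^2\|M-M(U)\|.$$
Consequently,
$$M=M(U)+O(\epsilon^2),\qquad P-M=Z(U,S)+O(\epsilon^2),\qquad U=V+O(\epsilon).\tag{2}$$
With Remark 1, this proves the last assertion.

In general, $M(U)$ and $Z(U,H)$ are polynomials in $U$, and $Z$ is linear in $H$. By (2), it therefore suffices to show that $\rho\{\mathcal U(A),\mathcal U^0(H)\}\leqslant C\eta$, and we may assume that $\eta$ is small. Distinct projections in either family are at distance at least $2^{1/2}$, so $\Pi_i(A)=\Pi_j(A)$ exactly when $\Pi^0_i(H)=\Pi^0_j(H)$. Let $T=\sum\Pi_j(A)\Pi_j^0(H)$, with one term for each distinct projection. Then $T=I+O(\eta)$ and $T\Pi_j^0(H)=\Pi_j(A)T$. The orthogonal matrix $T(T^\top T)^{-1/2}$ has the same two properties, and so maps $\mathcal U^0(H)$ on to $\mathcal U(A)$. □

## 3. Stability of eigenprojections

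### 3·1. *Two auxiliary inequalities*

The first inequality is a standard sublevel set estimate; see Carbery et al. (1999). The second is a form of the Bernstein inequality for algebraic functions; see Roytwarf & Yomdin (1997). We include short proofs.

LEMMA 2. *Let $p$ be a nonzero polynomial on $\mathbb R^d$ of degree at most $e\geqslant1$ in each variable. Within a fixed bounded set, $\{|p|\leqslant\epsilon\}$ has volume $O\{\epsilon^{1/e}(\log1/\epsilon)^d\}$ for $0<\epsilon<1/2$.*

*Proof.* The case $d=0$ is trivial. Let $b$ be the leading coefficient of $p$ in the first variable. Factorizing $p$ in that variable shows that each section of the set has length at most $C\min\{1,(\epsilon/|b|)^{1/e}\}$. The integral of this over the other variables is $C\int_0^1\mathrm{vol}\{|b|\leqslant\epsilon s^{-e}\}\,ds$. The result follows by induction, on splitting the integral at $s=(2\epsilon)^{1/e}$. □

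LEMMA 3. *Let $g$ be holomorphic on the unit disc, and suppose that it is constant or takes no value more than $d$ times. Then $|g'(0)|\leqslant C_d\sup_{0\leqslant s<1}|g(s)|$.*

*Proof.* Otherwise there are such functions $g_n$ with $|g_n|\leqslant1$ on $[0,1)$ and $|g_n'(0)|\to\infty$. Along a subsequence, the at most $2d$ points at which $g_n$ equals 2 or 3 accumulate only on a finite set. Off that set the sequence is normal, by Montel's theorem on omitted values. It is bounded on $[0,1)$, so a further subsequence converges there locally uniformly to a finite limit. Cauchy's formula, on a circle about the origin avoiding the finite set, gives a contradiction. □

### 3·2. *Perturbations generated by the support*

Let $\mathcal L$ be the linear span of the support of $X^\top X$, and choose a basis $Y_1,\ldots,Y_N$ from the support. Each $Y_i$ is positive semidefinite, with rank at most $m$ and norm at most one, and $N\leqslant k(k-1)/2$. We use this basis to identify $\mathcal L$ with $\mathbb R^N$. Write $|\cdot|$ for the maximum norm, $\mathcal B$ for its unit ball and $\xi_1,\ldots,\xi_N$ for the coordinates of $\Xi$. Put
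$$\gamma=\max\{1,m(m-1)\}.$$

PROPOSITION 1. *There is a Borel function $\tau:\mathcal B\to[0,1]$ such that*
$$\mathrm{vol}\{H\in\mathcal B\mid\tau(H)\leqslant\epsilon\}\leqslant C\epsilon^{1/\gamma}(\log1/\epsilon)^{N-1}\qquad(0<\epsilon<1/2)\tag{3}$$
*and, whenever $\tau(H)>0$, $H'\in\mathcal L$ and $t>0$,*
$$\max_j\|\Pi_j(\Xi+tH')-\Pi_j^0(H)\|\leqslant C\,\frac{t+|H'-H|}{\tau(H)}.\tag{4}$$

The method is to hold the eigenvalue fixed and solve the characteristic equation for the weight of one $Y_i$, which gives an equation of degree at most $m$. Varying a single low-rank term is familiar from the theory of random Schrödinger operators (Minami, 1996), where sublevel sets of discriminants have also been used to bound eigenvalue spacings (Dietlein & Elgart, 2021).

*Proof.* It suffices to treat each $j$ separately and take the minimum of the resulting functions $\tau$. Put $\delta=\delta_j$. Every member of $\mathcal L$ vanishes on the kernel of $\Xi$. Hence, if $\delta=0$, then $\Pi_j$ is constant near $\Xi$ in $\mathcal L$ and a constant $\tau$ will do. Suppose that $\delta>0$.

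*Step* 1: *the first-order eigenvalue.* By first-order perturbation theory, uniformly for bounded $H$ and $0<t\leqslant1$,
$$\lambda_j(\Xi+tH)=\delta+t\mu(H)+O(t^2),\tag{5}$$
where $\mu(H)$ is the appropriate ordered eigenvalue of the compression of $H$ to the eigenspace of $\delta$. The function $\mu$ is Lipschitz, semialgebraic and nondecreasing in each coordinate, and $\mu(H+s\Xi)=\mu(H)+s\delta$. It is continuously differentiable on a dense open semialgebraic set, on which $\sum\xi_i\partial_i\mu=\delta$.

Put $c_0=\delta/(2\sum|\xi_i|)$. Let $\Omega_i$ be the open set of points near which $\mu$ is continuously differentiable with $\partial_i\mu>c_0$, and let $\Sigma$ be the union of the boundaries of the $\Omega_i$. These sets are invariant under translation by multiples of $\Xi$. The union of the $\Omega_i$ is dense, so it contains $\mathcal L\setminus\Sigma$. Since $\Sigma$ is semialgebraic of dimension less than $N$, it lies in an algebraic hypersurface. Its $\epsilon$-neighbourhood therefore meets $\mathcal B$ in volume $O(\epsilon)$ (Wongkew, 1993).

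*Step* 2: *the discriminant.* Let $f(\lambda,A)$ be the product of the distinct irreducible factors, taken monic in $\lambda$, of the polynomial $\det(\lambda I-A)$ on $\mathbb R\times\mathcal L$. It is homogeneous and has the same complex zeros as the determinant. Define a matrix $J(\lambda,A)$ of polynomials by substituting $A$ for $\kappa$ in $\{f(\lambda,A)-f(\kappa,A)\}/(\lambda-\kappa)$. Write $f_0=\partial f/\partial\lambda$, and $f_l$ for the derivative in the $l$th coordinate of $A$. Diagonalizing a real $A$ shows that
$$J(\delta,A)=f_0(\delta,A)\,\Pi_j(A)\quad\text{if }\lambda_j(A)=\delta.\tag{6}$$

Let $F(x)=f(\delta,\Xi+x)$. Since $f$ is homogeneous and $\delta\neq0$, the polynomial $F$ has no repeated factor. It divides $\det(\delta I-\Xi-\sum x_lY_l)$, and so has degree at most $m$ in each variable.

Fix $i$ and write $x=(y,z)$, where $y=x_i$ and $z$ comprises the other coordinates. Let $a(z)$ and $D(z)$ be the leading coefficient and the discriminant of $F$ as a polynomial in $y$, with $D=1$ if the degree is less than two. Both are nonzero polynomials. Their degrees in each variable are at most $m$ and $2m(m-1)$ respectively.

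If $z$ is real and $a(z)\ne0$, all roots $y$ are real. Indeed, suppose that $\{\delta I-\Xi-(y,z)\}v=0$ with $y$ nonreal and $v\neq0$. Multiplying by $v^*$ and taking imaginary parts gives $v^*Y_iv=0$, so that $Y_iv=0$. Then every $y$ is a root, which contradicts $a(z)\neq 0$. It follows that $D\geqslant0$ on $\mathbb R^{N-1}$.

Write $a(tz)=t^\alpha\tilde a(t,z)$ and $D(tz)=t^\beta\tilde D(t,z)$, where $a_0=\tilde a(0,\cdot)$ and $D_0=\tilde D(0,\cdot)$ are the nonzero homogeneous parts of lowest degree. These satisfy the same bounds on the degree in each variable. As $D\geqslant0$, the integer $\beta$ is even and $\tilde D\geqslant0$ on $\mathbb R^N$. Taylor expansion in the direction $-\nabla\tilde D$ then gives the usual inequality $|\nabla\tilde D|\leqslant C\tilde D^{1/2}$ on bounded real sets. Hence, for bounded real $z$ and complex $w$ with $|w|\leqslant1$,
$$|\tilde D\{(0,z)+w\}-D_0(z)|\leqslant C\{D_0(z)^{1/2}|w|+|w|^2\}.\tag{7}$$

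*Step* 3: *the function $\tau$.* Set $\tau=0$ on $\Sigma$. For any other $H\in\mathcal B$, take the least $i$ with $H\in\Omega_i$, and put
$$(y^0,z^0)=H-\delta^{-1}\mu(H)\,\Xi,\qquad \tau=\tau(H)=c_1\min\{1,\ \mathrm{dist}(H,\Sigma),\ |a_0(z^0)|,\ D_0(z^0)^{1/2}\}.$$
The small constant $c_1$ is fixed in Step 4.

The map $H\mapsto(\mu(H),z^0)$ is injective on $\Omega_i$. To see this, note that two points with the same image differ only in the $i$th coordinate, in which $\mu$ is nondecreasing, and strictly increasing near each of the two points. The absolute value of its Jacobian determinant is $\partial_i\mu>c_0$. Changing variables and applying Lemma 2 to $\{|a_0|\leqslant\epsilon/c_1\}$ and $\{D_0\leqslant\epsilon^2/c_1^2\}$, we obtain (3).

*Step* 4: *a holomorphic root.* Fix $H$ with $\tau>0$. Let $\mathcal D$ be the complex polydisc $\{|t|<\tau,\ |z-z^0|<\tau\}$, let $\mathcal D^*=\mathcal D\setminus\{t=0\}$, and let $\mathcal R_s$ be the real box $\{0<t<s\tau,\ |z-z^0|<s\tau\}$. For small $c_1$, neither $\tilde a$ nor, by (7), $\tilde D$ vanishes on $\mathcal D$. The roots $y$ of $F(ty,tz)=0$ are therefore simple and form a covering of $\mathcal D^*$.

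This covering is trivial. The fundamental group of $\mathcal D^*$ is generated by a small loop about $t=0$ with $z=z^0$. On that slice each root has a Puiseux expansion $\sum_lb_lt^{l/e}$, all determinations of which are real for small real $t\ne0$. Taking $t>0$ shows that the $b_l$ are real, and taking $t<0$ then shows that $b_l\sin(\pi l/e)=0$. Thus only integer powers occur, as in Rellich's argument, and every root is holomorphic on $\mathcal D^*$.

Now $\mu(y^0,z^0)=0$. If $Kc_1<1$, the segment $\{(y,z^0):|y-y^0|\leqslant K\tau\}$ lies in $\Omega_i$. By (5), for $(t,z)\in\mathcal R_1$,
$$\pm\left[\lambda_j\{\Xi+t(y^0\pm K\tau,z)\}-\delta\right]\geqslant t\tau(c_0K-C),$$
where $C$ does not depend on $K$ or $c_1$. Fix $K>C/c_0$ and then $c_1<1/K$. The equation $\lambda_j\{\Xi+t(y,z)\}=\delta$ then has a solution $y(t,z)$ with
$$|y(t,z)-y^0|\leqslant K\tau\quad\text{on }\mathcal R_1.\tag{8}$$
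This is its only real solution, because $\lambda_j$ is monotone in $y$ and $F(ty,tz)$ has finitely many roots. Being bounded and unique, it is continuous on $\mathcal R_1$. It therefore coincides with one of the holomorphic roots, which we also denote by $y(t,z)$.

We shall twice use the following observation. Suppose that a function is holomorphic on $\mathcal D^*$, meromorphic at $t=0$ for each fixed $z$, and bounded on some $\mathcal R_s$. Then it extends holomorphically to $\mathcal D$, since the coefficients of the negative powers in its Laurent series are holomorphic in $z$ and vanish on an open set of real $z$. In particular, $y$ extends to $\mathcal D$.

Consider a complex line parallel to a coordinate axis through a point of $\mathcal R_1$. Over the disc in which this line meets $\mathcal D$, the graph of $y$ lies in an irreducible plane curve of bounded degree. By Bézout's theorem, $y$ is either constant on the disc or takes each value a bounded number of times. The same is true of any quotient of polynomials in $(t,z,y)$ of bounded degree whose denominator does not vanish on the graph for $t\ne0$. Applying Lemma 3 to $y-y^0$ on discs of radius $\tau/2$, and using (8), we find that
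$$|\nabla y|\leqslant C\quad\text{on }\mathcal R_{1/2}.\tag{9}$$

*Step* 5: *the eigenprojection.* Put $A=A(t,z)=\Xi+t(y(t,z),z)$ and
$$\Psi(t,z)=J(\delta,A)/f_i(\delta,A).$$
The denominator does not vanish on $\mathcal D^*$, since the root is simple. By (6), $\Psi=(f_0/f_i)\Pi_j(A)$ on $\mathcal R_1$. We claim that
$$1\leqslant|f_0/f_i|\leqslant C\quad\text{on }\mathcal R_{1/2}.\tag{10}$$
For the upper bound, differentiation of $f\{\delta,A(t,z)\}=0$ gives $f_l=-f_i\,\partial y/\partial z_l$ for $l\ne i$. Euler's identity gives $\delta f_0=-\sum_lA_lf_l$, where the coordinates $A_l$ of $A$ are bounded. The bound now follows from (9). For the lower bound, expand the identity $f\{\lambda_j(A+sY_i),A+sY_i\}=0$ to get
$$f_0\{\lambda_j(A+sY_i)-\delta\}+f_is=O(s^2),$$
and use $|\lambda_j(A+sY_i)-\delta|\leqslant|s|$.

By (10) and the observation in Step 4, $\Psi$ extends holomorphically to $\mathcal D$. Lemma 3, applied to its entries on discs of radius $\tau/4$, gives $|\nabla\Psi|\leqslant C/\tau$ on $\mathcal R_{1/4}$. Also $\Pi_j(A)=\Psi^2/\|\Psi\|_{\mathrm{op}}^2$, where the operator norm lies between 1 and $C$. Hence $\Pi_j\{A(t,z)\}$ has Lipschitz constant at most $C/\tau$ on $\mathcal R_{1/4}$.

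*Step* 6: *rescaling.* Put $\eta=t+|H'-H|$. Inequality (4) is trivial unless $\eta\leqslant c\tau$, with $c$ small. In that case $\lambda=\lambda_j(\Xi+tH')=\delta+t\{\mu(H)+O(\eta)\}$ by (5). Thus
$$\frac\delta\lambda(\Xi+tH')=\Xi+tx,\qquad x=\frac\delta\lambda H'-\frac{\lambda-\delta}{t\lambda}\,\Xi=(y^0,z^0)+O(\eta).$$
The $j$th eigenvalue of $\Xi+tx$ is $\delta$. By the uniqueness in Step 4, this matrix is $A(t,z)$ for a point $(t,z)\in\mathcal R_{1/4}$ within $O(\eta)$ of $(0,z^0)$. Scaling does not alter eigenprojections, so $\Pi_j(\Xi+tH')=\Pi_j\{A(t,z)\}$. The same reasoning applies with $(t_0,H)$ in place of $(t,H')$, for $0<t_0<t$. Using the Lipschitz bound of Step 5 and letting $t_0\downarrow0$, we obtain (4). □

## 4. A central limit theorem and its rate of convergence

Let $X_1,\ldots,X_n$ be independent copies of $X$, and put $\hat\Xi=n^{-1}\sum X_i^\top X_i$ and $G_n=n^{1/2}(\hat\Xi-\Xi)$. Let $G$ be a centred Gaussian symmetric matrix with the same covariance as $X^\top X$. The object of interest is
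$$\hat{\mathcal K}_n=\mathcal K_{n^{-1/2}}(G_n)=\{(M,n^{1/2}(P-M))\mid P\in\phi(\hat\Xi),\ M\text{ is a nearest point to }P\text{ in }\phi(\Xi)\}.$$
Define the bounded Lipschitz distance
$$d_n=\sup_g\left|E\,g(\hat{\mathcal K}_n)-E\,g\{\mathcal K(G)\}\right|,$$
where $g$ ranges over the functions with values in $[0,1]$ and Lipschitz constant at most one with respect to $\rho$.

THEOREM 1. *For every distribution on $\mathcal S_m^k$ with $\delta_m>0$, we have $\hat{\mathcal K}_n\to\mathcal K(G)$ in distribution, and*
$$d_n=O\left\{n^{-1/(2\gamma)}(\log n)^{k^2}\right\},\qquad\gamma=\max\{1,m(m-1)\}.$$
*If $\delta_m>\delta_{m+1}$, then $d_n=O(n^{-1/2})$.*

*Proof.* Put $t=n^{-1/2}$ and $R=\log n$, with $n$ large. For independent identically distributed vectors of fixed dimension with finite third moments, the Prokhorov distance in the central limit theorem is $O(n^{-1/2})$ (Yurinskii, 1975). By Strassen's (1965) coupling theorem we may therefore assume that
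$$\mathrm{pr}(\|G_n-G\|>Ct)\leqslant Ct.\tag{11}$$
If $\delta_m>\delta_{m+1}$, the result follows from (11), Lemma 1 and $E\|G_n\|^2\leqslant1$.

In general, the affine hull of the support of $X^\top X$ is the set of matrices in $\mathcal L$ of unit trace. Hence $G$ is a nondegenerate Gaussian vector in the trace-zero hyperplane of $\mathcal L$. Let $\zeta$ be uniform on $[0,1]$ and independent of $(G_n,G)$, and put
$$H=(G+\zeta\Xi)/R,\qquad H'=(G_n+\zeta\Xi)/R,\qquad t'=Rt/(1-t\zeta).$$
Then $H$ has a density on $\mathcal L$ bounded by $CR^N$. Moreover, $\Pi_j^0(H)=\Pi_j^0(G)$ and $\Xi+t'H'=\hat\Xi/(1-t\zeta)$.

Outside an event of probability $O(t)$, we have $H\in\mathcal B$ and $\|G_n-G\|\leqslant Ct$. Then (4) gives $\max_j\|\Pi_j(\hat\Xi)-\Pi_j^0(G)\|\leqslant CRt/\tau(H)$, and Lemma 1 gives
$$\rho\{\hat{\mathcal K}_n,\mathcal K(G)\}\leqslant\epsilon/\tau(H),\qquad\epsilon=CR^2t.$$
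By (3),
$$d_n\leqslant Ct+\int_0^1\mathrm{pr}\{H\in\mathcal B,\ \tau(H)\leqslant\epsilon/s\}\,ds\leqslant CR^N\epsilon^{1/\gamma}(\log1/\epsilon)^N\leqslant Ct^{1/\gamma}R^{2N+2}.$$
Finally, $2N+2\leqslant k(k-1)+2\leqslant k^2$. □

When $\delta_m>\delta_{m+1}$, Theorem 1 states that $n^{1/2}\{\phi(\hat\Xi)-\phi(\Xi)\}$ converges to the Gaussian matrix $Z(U,G)$, which is the theorem of Dryden et al. (2008). At a tie, the same formula (1) describes the displacement from the set of means, but the basis $U$ is now determined by $G$. The limit is then in general not Gaussian.

In particular,
$$T_n=n^{1/2}\max_{P\in\phi(\hat\Xi)}\mathrm{dist}\{P,\phi(\Xi)\}$$
converges in distribution to $T=\max\{\|Z\|:(M,Z)\in\mathcal K(G)\}$. The law of $T$ can be estimated without knowing whether there is a tie, by the familiar device of reducing the resample size; compare Dümbgen (1993). Let $q=q_n\to\infty$ with $q/n\to0$, and let $\Xi^*$ be the average of $q$ matrices drawn with replacement from the $X_i^\top X_i$. Let $\hat{\mathcal M}$ be the union of the sets $\phi(A)$ over nonzero positive semidefinite $A$ with $\|A-\hat\Xi\|\leqslant(qn)^{-1/4}$.

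COROLLARY 1. *If $\delta_m>0$, the conditional law of $q^{1/2}\max_{P\in\phi(\Xi^*)}\mathrm{dist}(P,\hat{\mathcal M})$, given the sample, converges weakly in probability to the law of $T$.*

*Proof.* With probability tending to one, $\|\hat\Xi-\Xi\|\leqslant(qn)^{-1/4}$. Then $\hat{\mathcal M}$ contains $\phi(\Xi)$ and, by (2), lies within $C(qn)^{-1/4}=o(q^{-1/2})$ of it. We may therefore replace $\hat{\mathcal M}$ by $\phi(\Xi)$.

The matrix $q^{1/2}(\Xi^*-\Xi)$ lies in $\mathcal L$. By Lindeberg's theorem and $q/n\to0$, its conditional law converges in probability to that of $G$. By Proposition 1, rescaled and translated as in the preceding proof, and Lemma 1, almost every value $H$ of $G$ has the property that $\mathcal K_t(H')\to\mathcal K(H)$ as $t\downarrow0$ and $H'\to H$ in $\mathcal L$. The extended continuous mapping theorem, applied along subsequences on which the convergences hold almost surely, completes the proof. □

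## 5. Lower bounds

### 5·1. *Distributions with slow convergence*

For $m\geqslant2$, define the even integers
$$r_3=4,\qquad r_m=\lfloor m/2\rfloor(\lfloor m/2\rfloor+1)\quad(m\ne3).$$
We begin with two eigenvalues that have contact of order $r_m$. They are constructed in the Appendix.

LEMMA 4. *Let $m\geqslant2$. For $b=1,2$ there are matrices $A_b$ and $B_b$ of equal size, each with $m_b$ linearly independent rows, where $m_1+m_2\leqslant m$, and there is a number $\delta>0$, with the following properties.*

(i) *The number $\delta$ is a simple eigenvalue of each of the two matrices $A_b^\top A_b+B_b^\top B_b$, and together they have at most one eigenvalue greater than $\delta$.*

(ii) *For $(s,v)$ near $(1,1)$, let $\ell_b(s,v)$ be the eigenvalue of $sA_b^\top A_b+vB_b^\top B_b$ near $\delta$. Then $\partial\ell_1/\partial s>0$ and $\ell_1-\ell_2=a(s,v)(s-v)^{r_m}$, with $a$ continuous and positive.*

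THEOREM 2. *For every $m\geqslant2$ there are $k$ and a finitely supported distribution on the matrices of rank $m$ in $\mathcal S_m^k$ such that $d_n\geqslant cn^{-1/(2r_m)}$ for all sufficiently large $n$.*

*Proof.* Write $r=r_m=2L$. We add to the eigenvalues of Lemma 4 a competing perturbation of order $r+1$. Fix $\epsilon>0$ with $2\epsilon^2<\delta$. Append $L$ groups of $m_b$ zero columns to $A_b$ and $B_b$, and call the results $K_{b0}$ and $B_b$. For $1\leqslant l\leqslant L$, let $K_{bl}$ be the matrix of the same size with $\epsilon I_{m_b}$ in the $l$th new group and zeros elsewhere. Put $K_l=K_{1l}\oplus K_{2l}$. Consider the following matrices and weights:
$$K_{l-1}\pm K_l:\ \tfrac12(s_l\pm g_l)\quad(1\leqslant l\leqslant L),\qquad B_1\oplus B_2:\ v,\qquad K_{1L}\oplus0:\ e_1,\qquad 0\oplus K_{2L}:\ e_2.$$
The base values of the weights are given by $s_l=v=e_1=e_2=1$ and $g_l=0$.

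Delete zero rows, and complete each matrix to rank $m$ by rows having a single entry $\epsilon$ in a column used nowhere else. Add one more matrix, of base weight one, which is diagonal on $m$ further columns. Choose each of its diagonal entries either large or equal to $\epsilon$, so that the weighted sum $\sum w_KK^\top K$ over all our matrices has exactly $m-1$ eigenvalues above $\delta$ at the base weights. Its $m$th and $(m+1)$th eigenvalues then equal $\delta$, one belonging to each of the diagonal blocks $b=1,2$, and no other eigenvalue equals $\delta$.

Let $X=K/\|K\|$ with probability $p_K$ proportional to $w_K\|K\|^2$, at the base weights. Up to a common constant factor, $\Xi$ and $\hat\Xi$ are the weighted sums with weights $w_K$ and $\hat w_K=w_K\hat p_K/p_K$, where the $\hat p_K$ are the sample proportions. Let $M_b\in\phi(\Xi)$ be the mean which takes its $m$th eigenvector from block $b$.

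For weights near their base values, let $\lambda^{(b)}$ be the eigenvalue of block $b$ near $\delta$. Eliminating the groups $L,L-1,\ldots,1$ in turn by Schur complements shows that $\lambda^{(b)}$ solves
$$\lambda=\ell_b\{s_1+\kappa(\lambda,e_b),v\},$$
where
$$\kappa(\lambda,e)=\frac{g_1^2}{\chi_1},\qquad\chi_l=\frac{\lambda}{\epsilon^2}-s_l-s_{l+1}-\frac{g_{l+1}^2}{\chi_{l+1}}\quad(l<L),\qquad\chi_L=\frac\lambda{\epsilon^2}-s_L-e.$$
The $\chi_l$ are close to $\delta/\epsilon^2-2>0$, and $\partial\kappa/\partial e=\prod_l(g_l/\chi_l)^2$. The function $\lambda-\ell_1\{s_1+\kappa(\lambda,e_1),v\}$ is increasing near $\delta$. Hence $\lambda^{(1)}-\lambda^{(2)}$ has the sign of
$$\ell_1\{s_1+\kappa(\lambda^{(2)},e_1),v\}-\ell_2\{s_1+\kappa(\lambda^{(2)},e_2),v\}=a_1(e_1-e_2)\prod_{l=1}^Lg_l^2+a_2\{s_1-v+O(g_1^2)\}^r.\tag{12}$$
By Lemma 4 and the mean value theorem, $a_1$ and $a_2$ lie between positive constants on a fixed small neighbourhood of the base weights.

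The Gaussian limit of $n^{1/2}(\hat w-w)$ is nondegenerate on a hyperplane complementary to the vector $w$ of base weights. The linear forms $g_1,\ldots,g_L$, $e_2-e_1$ and $s_1-v$ are linearly independent and vanish at $w$, so their joint Gaussian limit is nondegenerate. Along $\Xi+tG$, the first term of (12) is $O(t^{r+1})$ as $t\downarrow0$, while the second is almost surely positive and of exact order $t^r$. Thus, almost surely, every element of $\mathcal K(G)$ has first component $M_1$.

Now put $t=n^{-1/2}$. Consider the event that the sample weights lie in the above neighbourhood and satisfy
$$t\leqslant g_l\leqslant2t\quad(1\leqslant l\leqslant L),\qquad t\leqslant e_2-e_1\leqslant2t,\qquad|s_1-v|\leqslant c_2t^{1+1/r}.$$
By the Prokhorov bound used in (11), applied to the sample proportions, its probability is at least $ct^{1/r}-O(t)$, and $r\geqslant2$. If $c_2$ is small and $n$ is large, (12) is negative on this event. Then $\phi(\hat\Xi)$ is a single point close to $M_2$, and its nearest points in $\phi(\Xi)$ are bounded away from $M_1$. The test function
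$$g(\mathcal K)=\min\Big\{1,\max_{(M,Z)\in\mathcal K}\|M-M_1\|\Big\}$$
now gives $d_n\geqslant ct^{1/r}$. □

Let $\theta_m$ be the supremum of those $\theta$ such that $d_n=O(n^{-\theta})$ for every $k$ and every distribution on $\mathcal S_m^k$ with $\delta_m>0$. Since $r_2=2$, $r_3=4$ and $r_m\geqslant(m^2-1)/4$, Theorems 1 and 2 give the following.

COROLLARY 2. *We have $\theta_2=1/4$ and $1/12\leqslant\theta_3\leqslant1/8$. For every $m\geqslant2$,*
$$\frac1{2m(m-1)}\leqslant\theta_m\leqslant\frac2{m^2-1}.$$

### 5·2. *Discussion*

In the examples of Theorem 2, (12) is positive with probability tending to one, and on that event $\phi(\hat\Xi)$ agrees with a smooth function of the sample weights. Hence $n^{1/2}\{\phi(\hat\Xi)-M_1\}$ is asymptotically Gaussian although $\delta_m=\delta_{m+1}$. An eigenvalue gap is therefore not necessary for a Gaussian limit about a fixed mean. Without it, however, the approximation can be much slower than $n^{-1/2}$.

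Our results concern a fixed distribution with finitely many landmarks. Neither the constant in Theorem 1 nor the convergence in Corollary 1 is claimed to be uniform in the distribution, and we have not tried to minimize the power of the logarithm. The exact value of $\theta_m$ for $m\geqslant3$ remains open.

## Appendix

### *Proof of Lemma* 4

Suppose first that $m=3$. Take $A_2=B_2=(\surd3)$, so that $\ell_2=3(s+v)$. Take $A_1=(S_1,S_2)$ and $B_1=(S_1,-S_2)$, where
$$S_1=\begin{pmatrix}\surd3&0\\0&1\end{pmatrix},\qquad S_2=\begin{pmatrix}\surd3&1\\ \surd3&-1\end{pmatrix}.$$
Then $A_1^\top A_1+B_1^\top B_1=\mathrm{diag}(6,2,12,4)$ and
$$\det\{6I-(1+h)A_1^\top A_1-(1-h)B_1^\top B_1\}=576h^4.$$
When $h=0$, the characteristic polynomial has derivative $-48$ at 6. Thus $\ell_1(1+h,1-h)=6+12h^4+O(h^5)$. As the $\ell_b$ are homogeneous of degree one, the lemma holds with $\delta=6$.

For other $m$, put $\nu=\lfloor m/2\rfloor$. Given a positive definite $2\nu\times2\nu$ matrix $\Gamma$, let $A$ and $B$ be the upper and lower halves of $\Gamma^{1/2}$. Then $\lambda$ is an eigenvalue of $sA^\top A+vB^\top B$ exactly when $f_\Gamma(\lambda/s,\lambda/v)=0$, where
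$$f_\Gamma(x,y)=\det\{\mathrm{diag}(xI_\nu,yI_\nu)-\Gamma\}.$$
This belongs to the affine space $\mathcal A$ of real polynomials of degree at most $\nu$ in each variable in which $x^\nu y^\nu$ has coefficient one. The dimension of $\mathcal A$ is $\nu^2+2\nu$.

Let $\Gamma$ have diagonal blocks $\mathrm{diag}(\alpha_i)$ and $\mathrm{diag}(\beta_j)$, with distinct positive entries of which $\alpha_1$ is the largest, and off-diagonal block $\epsilon(b_{ij})$ with all $b_{ij}\neq0$. Writing $p=\prod_i(x-\alpha_i)\prod_j(y-\beta_j)$, we have
$$f_\Gamma=p-\epsilon^2\sum_{i,j}\frac{b_{ij}^2\,p}{(x-\alpha_i)(y-\beta_j)}+O(\epsilon^4).$$
Consider the derivatives with respect to $\alpha_i$ and $\beta_j$, and $\epsilon^{-2}$ times those with respect to $b_{ij}$. As $\epsilon\to0$ they converge to nonzero multiples of $p/(x-\alpha_i)$, $p/(y-\beta_j)$ and $p/\{(x-\alpha_i)(y-\beta_j)\}$. By Lagrange interpolation these form a basis of the tangent space of $\mathcal A$. Hence $\Gamma\mapsto f_\Gamma$ is a submersion at this point when $\epsilon>0$ is small.

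For such $\epsilon$, the largest eigenvalue $\ell(s)$ of $sA^\top A+B^\top B$ is simple and has positive derivative near $s=1$. The polynomials that are reducible over $\mathbb C$ lie in an algebraic subset of $\mathcal A$. This subset is proper, since $x^\nu y^\nu+x+1$ is irreducible by Eisenstein's criterion. After a small change in $\Gamma$, we may therefore also assume that $f_\Gamma$ is irreducible.

A polynomial that vanishes on the arc $s\mapsto(\ell(s)/s,\ell(s))$ is then divisible by $f_\Gamma$. It follows that the $\nu^2+2\nu$ monomials $x^iy^j$ with $i,j\leqslant\nu$ and $(i,j)\ne(\nu,\nu)$ are linearly independent analytic functions on the arc. Their Wronskian is thus nonzero at some $s_0$ near 1. Since $r_m=\nu^2+\nu\leqslant\nu^2+2\nu-1$, some linear combination $g$ of them vanishes along the arc at $s_0$ to order exactly $r_m$.

By the submersion property, there is a positive definite $\tilde\Gamma$ near $\Gamma$ with $f_{\tilde\Gamma}=f_\Gamma+\eta g$, for some small $\eta\ne0$. Its largest eigenvalue function $\tilde\ell(s)$ is the unique root of $f_{\tilde\Gamma}(\lambda/s,\lambda)=0$ near $\ell(s)$, and this root is simple. The function $f_{\tilde\Gamma}\{\ell(s)/s,\ell(s)\}$ vanishes at $s_0$ to order exactly $r_m$, and therefore so does $\ell-\tilde\ell$.

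Take the two pairs $(A,B)$ given by $\Gamma$ and $\tilde\Gamma$, multiply each $A$ by $s_0^{1/2}$, and label the pairs so that the leading coefficient of $\ell_1-\ell_2$ is positive. With $\delta=\ell(s_0)$, property (i) is immediate and (ii) follows by homogeneity. □
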